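# Convergence of Variance-Reduced EM with a Partial E Step for Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hidden Markov models (HMMs) are expensive to fit to long sequences because a standard parameter update reads every observation. The `EM-VRSO` algorithm of Sidrow et al. (2023) avoids this by mixing a partial E step into a variance-reduced M step. However, its convergence theorem excludes the partial E step, excludes SAGA, and uses an acceptance test that is not available in practice. We settle the excluded cases. First, we prove that the practical version of the algorithm converges at an explicit rate, with or without the partial E step, and with no convexity or mixing assumption. Second, we show that the step-size restriction in this result is nearly sharp, and that the original theorem becomes false when the partial E step is switched on. Third, we give a different partial E step that removes the restriction. For models with positive transitions and smooth, convex complete-data losses, the resulting algorithm converges with a constant step size that depends on neither the sequence length nor the mixing rate. After initialization, it needs no full E step and no likelihood evaluation.

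## 1 Introduction

Hidden Markov models describe a time series through a finite-state Markov chain that is not observed. They are standard tools in speech processing, finance and ecology. Their parameters are usually estimated by gradient methods or by the Baum-Welch algorithm (Baum et al., 1970), an instance of the EM algorithm (Dempster et al., 1977). Both make a pass over all $T$ observations for each update.

For independent observations, this cost can be avoided with full guarantees. Neal and Hinton (1998) justify partial E steps through a free energy. Chen et al. (2018), Karimi et al. (2019) and Fort et al. (2020) prove rates for variance-reduced EM algorithms. These analyses rely on computing the posterior of one latent variable from one observation. In an HMM, that posterior depends on the whole sequence.

Methods for HMMs typically treat subsequences as independent (Gotoh et al., 1998) or surround them with buffers whose error is controlled by mixing (Foti et al., 2014; Ma et al., 2017; Aicher et al., 2018). Sidrow et al. (2023) take another route. Their algorithm `EM-VRSO` runs SVRG (Johnson and Zhang, 2013) or SAGA (Defazio et al., 2014) in the M step, and it can refresh one forward and one backward message before each update. Their Theorem 1 shows that all limit points are stationary. It assumes strong convexity, gives no rate, and covers only SVRG with no partial E step and an idealized acceptance test. For the other variants, they show that stationary points are fixed points. We know of no later convergence result for these variants.

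In this paper, we determine when the partial E step converges and repair it where it does not. Let $\lambda$ be the step size and $M$ the number of updates between full E steps.

- Theorem 1 proves convergence of every practical variant when $\lambda M(1+M/T)$ is below a constant determined by local derivative bounds.
- Theorem 2 shows that this condition is sharp up to a squared logarithm of $M/T$. It also gives a model that meets all the conditions of Sidrow et al., but on which their partial E step fails from all but countably many starting points.
- Theorem 3 proves that a new partial E step converges with no full E steps, at a step size that depends only on the smoothness constant.

Section 2 reviews HMMs and `EM-VRSO`. Section 3 states the three theorems, and Section 4 gives a step-size rule that requires no unknown constants. All proofs are in the appendix.

## 2 Background

### 2.1 Hidden Markov Models

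Let $X_1,\dots,X_T\in\{1,\dots,N\}$ be a Markov chain with initial distribution $\delta$ and transition matrices $\Gamma_t$. Given $X_t=j$, the observation $Y_t$ has density $f^{(j)}$. All of these depend on a parameter $\phi\in\mathbb R^n$. Fix the data $y$, and add dummy states $X_0$ and $X_{T+1}$ that each take a single value. Define
$$\psi_1(i,j;\phi)=\delta^{(j)}f^{(j)}(y_1),\qquad \psi_t(i,j;\phi)=\Gamma_t^{(i,j)}f^{(j)}(y_t)\quad(2\le t\le T),\qquad \psi_{T+1}\equiv1 .$$
The likelihood is $p(y;\phi)=\sum_x\prod_t\psi_t(x_{t-1},x_t;\phi)$, which we assume is positive. We write
$$\mathcal L(\phi)=-\tfrac1T\log p(y;\phi),\qquad \Delta=\mathcal L(\phi_0)-\inf\mathcal L,$$
where $\phi_0$ is the initial parameter.

Throughout, each $\psi_t(i,j;\cdot)$ is either identically zero or everywhere positive. In the second case we call $(i,j)$ *admissible* at $t$, and we assume that $c_t^{(i,j)}=-\log\psi_t(i,j;\cdot)$ has a locally Lipschitz gradient. The sensitivity of the local scores to the hidden states is measured by
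$$G(\phi)=\max_t\ \max_{(i,j),(i',j')\text{ admissible}}\big\|\nabla c_t^{(i,j)}(\phi)-\nabla c_t^{(i',j')}(\phi)\big\| .$$

### 2.2 The Baum-Welch Algorithm

Let $p_\phi$ be the posterior law of the hidden path, and let $\xi_t(\phi)$ be its marginal on $(X_{t-1},X_t)$. The E step computes these weights from forward and backward messages $\alpha_t,\beta_t$. For any weights $\xi=(\xi_t)$, put
$$F_t(\phi\mid\xi_t)=\sum_{i,j}\xi_t^{(i,j)}c_t^{(i,j)}(\phi),\qquad F(\phi\mid\xi)=\frac1T\sum_{t=1}^TF_t(\phi\mid\xi_t).$$
The M step minimizes $F(\cdot\mid\xi)$.

We call $\xi$ *consistent* if it lists the pair marginals of some law on admissible paths. In that case, let $q_\xi$ be the Markov chain with these marginals and $H(\xi)$ its entropy. The free energy of Neal and Hinton (1998) is
$$\mathcal F(\phi,\xi)=F(\phi\mid\xi)-\tfrac1TH(\xi)=\mathcal L(\phi)+\tfrac1T\,\mathrm{KL}(q_\xi\,\|\,p_\phi).\tag{1}$$
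Taking $\xi=\xi(\phi)$ gives the standard relations
$$\mathcal L(\phi')-\mathcal L(\phi)\le F(\phi'\mid\xi(\phi))-F(\phi\mid\xi(\phi)),\qquad\nabla\mathcal L(\phi)=\nabla F(\phi\mid\xi(\phi)).\tag{2}$$

### 2.3 Stochastic Optimization with `EM-VRSO`

The algorithm has a choice $A\in\{\text{SVRG},\text{SAGA}\}$ and a flag $P$ for the partial E step. Iteration $k$ begins with a full E step at $\phi_k$ and then makes one or more *attempts*. Each attempt starts from $\phi^{(0)}=\phi_k$, the exact messages and weights, and the table $\hat g_t=\nabla F_t(\phi_k\mid\xi_t(\phi_k))$. We write $\bar g$ for the current average of the table. For $m=0,\dots,M-1$, the attempt draws an index $t=t_m$ and does the following.

1. If $P=\texttt{True}$, set $\hat\alpha_t\leftarrow\hat\alpha_{t-1}\psi_t(\phi^{(m)})$ and $\hat\beta_t\leftarrow\psi_{t+1}(\phi^{(m)})\hat\beta_{t+1}$, keeping $\hat\alpha_0=1$ and $\hat\beta_T=\mathbf 1$. Then set $\hat\xi_t^{(i,j)}\propto\hat\alpha_{t-1}^{(i)}\psi_t(i,j;\phi^{(m)})\hat\beta_t^{(j)}$.
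2. Set $\phi^{(m+1)}=\phi^{(m)}-\lambda\big[\nabla F_t(\phi^{(m)}\mid\hat\xi_t)-\hat g_t+\bar g\big]$.
3. If $A=\text{SAGA}$, set $\hat g_t\leftarrow\nabla F_t(\phi^{(m)}\mid\hat\xi_t)$.

The indices are drawn either independently and uniformly, or without replacement through successive independent random permutations. Each attempt uses fresh randomness.

Version 1, the practical version, takes $\phi_{k+1}$ to be the first output $\phi^{(M)}$ that does not lower the likelihood. We write $\ell^*(k)$ for the number of attempts this requires. Version 2 uses a stricter test that involves the unknown minimum of $F$.

Theorem 1 of Sidrow et al. (2023) concerns version 2 with $A=\text{SVRG}$ and $P=\texttt{False}$. We call its hypotheses the *original conditions*. They are that:

- the likelihood is differentiable on $\mathbb R^n$ with compact superlevel sets;
- for every $\phi'$, each $F_t(\cdot\mid\xi_t(\phi'))$ is convex and $L$-smooth, and their average is $C$-strongly convex;
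- $\nabla F_t(\phi\mid\xi_t(\phi'))$ is uniformly continuous in $(\phi,\phi')$;
- $C\lambda M(1-4L\lambda)>1$, which is a rearrangement of their condition $\zeta<1$.

## 3 Stochastic Optimization with a Partial E Step

### 3.1 Convergence of the Original Algorithm

Our first result applies to version 1 without modification.

**Theorem 1.** *Let $A$, $P$ and $M$ be arbitrary, and use either sampling scheme. Suppose that the following conditions hold for some $L>0$ and $G\ge0$.*

1. *$\Delta<\infty$.*
2. *Whenever $\mathcal L(\phi)\le\mathcal L(\phi_0)$, each $\nabla c_t^{(i,j)}$ is $L$-Lipschitz and $G(\cdot)\le G$ on the closed ball with center $\phi$ and radius $\|\nabla\mathcal L(\phi)\|/L$.*
3. *$\lambda M\le 1/(24\Lambda)$, where $\Lambda=L+G^2(2+M/T)$.*

*Then $\mathbb E\,\ell^*(k)\le2$ for every $k$, and*
$$\sum_{k=0}^\infty\mathbb E\|\nabla\mathcal L(\phi_k)\|^2\le\frac{8\Delta}{\lambda M}.$$
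*Almost surely, the log-likelihood converges monotonically and every limit point of $\{\phi_k\}$ is stationary. If, in addition, $\{\mathcal L\le\mathcal L(\phi_0)\}$ is compact and the $c_t^{(i,j)}$ are real analytic, then $\phi_k$ converges almost surely.*

At the largest permitted step size, $\min_{k<K}\mathbb E\|\nabla\mathcal L(\phi_k)\|^2\le192\Lambda\Delta/K$. The sequence length enters $\Lambda$ only through $M/T$. No mixing is assumed, so structural zeros in $\Gamma_t$ are allowed. The reason is that a parameter change travels only $O(1+M/T)$ sites, on average, during one attempt.

Condition (2) holds for some $L$ and $G$ whenever the level set is compact. It also holds globally when the initial distribution, the transitions and categorical emissions are all parameterized by logits. By contrast, the original conditions fail whenever a transition logit is estimated, since $F$ is Lipschitz in that logit and hence not strongly convex.

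### 3.2 Sharpness of the Step-Size Condition

The original conditions ask for $\lambda M$ to be large, while Theorem 1 asks for it to be small. With the partial E step, this reversal is unavoidable.

Consider two states $\pm1$ with $\delta=(\frac12,\frac12)$ and a known switching probability $\omega$. Given $X_t=x$, let $Y_t\sim\mathcal N(x\phi,1)$ with $\phi\in\mathbb R$.

**Theorem 2.** *This model satisfies the original conditions with $C=L=1$ whenever $\lambda M(1-4\lambda)>1$. Let $P=\texttt{True}$ and let $A$ be arbitrary.*

*(a) Let $0<\lambda\le1$, $M\ge2$ and $\lambda M\ge1$. Let $T$ be a multiple of $3$ and $y=b\,(1,1,-2,1,1,-2,\dots)$, where $b^2=200/\lambda$. For every sufficiently small $\omega\ge0$, the only stationary point is the maximum likelihood estimate $0$, and there is an $\epsilon>0$ such that every attempt from $0<|\phi_k|<\epsilon$ lowers the likelihood, whatever indices are drawn. For all but countably many $\phi_0$, every run of either version repeats attempts forever at some iteration or has no stationary limit point.*

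*(b) Fix an integer $\rho\ge1$ and $h\ge\log^2(8\rho)/(2\rho)$. Let $T$ be even, $M=\rho T$ and $\lambda M=h$, and sample with replacement. Let $y_t=1$ for $t\le T/2$ and $y_t=-1$ otherwise. There are $\omega_T,\epsilon_T>0$ such that the probability of accepting an attempt tends to $0$ as $T\to\infty$, uniformly over $0\le\omega\le\omega_T$ and $0<|\phi_k|<\epsilon_T$.*

Part (a), with $\lambda=1/8$ and any $M\ge17$, shows that the theorem of Sidrow et al. cannot be extended to $P=\texttt{True}$.

In part (b) we have $L=1$ and $G=2$, so Theorem 1 applies when $h\le1/(24(9+4\rho))$. Condition (3) is therefore sharp up to a factor of order $\log^2(8\rho)$. For the choices $M=T$ and $M=10T$ used by Sidrow et al., it is sharp up to a constant.

### 3.3 A Partial E Step That Lowers the Free Energy

Weights computed from messages of different ages need not be consistent, so the free energy (1) does not control them. We therefore discard the messages and update the weights directly. Given consistent weights $\xi$, a parameter $w$ and a site $s$, let $\gamma_s$ be the marginal of $X_s$ under $\xi$, and define
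$$Q_s(i,j,k)=\frac{\xi_s^{(i,j)}\xi_{s+1}^{(j,k)}}{\gamma_s^{(j)}},\qquad 
Q_s'(i,j,k)=\Big(\sum_{j'}Q_s(i,j',k)\Big)\frac{\psi_s(i,j;w)\psi_{s+1}(j,k;w)}{\sum_{j'}\psi_s(i,j';w)\psi_{s+1}(j',k;w)}.$$
Here $\xi_{T+1}$ is simply the marginal of $X_T$. The new partial E step is
$$\xi_s^{(i,j)}\leftarrow\sum_kQ_s'(i,j,k),\qquad\xi_{s+1}^{(j,k)}\leftarrow\sum_iQ_s'(i,j,k).\tag{3}$$

This update is deterministic and takes $O(N^3)$ operations. It applies a Gibbs kernel to the law $q_\xi$ and retains only the pair marginals. The same kind of closure is used in pair approximations of Glauber dynamics (e.g., Pelizzola, 2013). Minimizing a free energy directly over consistent marginals is the idea behind belief optimization (Welling and Teh, 2001).

### 3.4 Full Algorithm

The partial E step uses a copy $w$ of the parameter, which is refreshed with probability $\pi$ at each step.

**Algorithm 1** (inputs $\phi_0,\lambda,\pi$). Set $\phi=w=\phi_0$, $\xi=\xi(\phi_0)$ and $\hat g_t=\nabla F_t(\phi_0\mid\xi_t)$. Repeat the following, with all draws independent.

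1. *Partial E step.* Draw $s$ uniformly from $\{1,\dots,T\}$ and apply (3). Set $\hat g_t\leftarrow\nabla F_t(w\mid\xi_t)$ for $t\in\{s,s+1\}$ with $t\le T$, and update $\bar g$.
2. *Parameter update.* Draw $t$ uniformly and set $\phi\leftarrow\phi-\lambda[\nabla F_t(\phi\mid\xi_t)-\hat g_t+\bar g]$.
3. *Refresh.* With probability $\pi$, set $w\leftarrow\phi$.

The cost of a step does not depend on $T$. Let $w_m$ be the value of $w$ after $m$ steps.

**Theorem 3.** *Suppose that the following conditions hold.*

1. *$\Delta<\infty$, and all pairs are admissible.*
2. *Each $\nabla c_t^{(i,j)}$ is $L$-Lipschitz on $\mathbb R^n$.*
3. *Either (i) each $c_t^{(i,j)}$ is convex, $0<\pi<1$ and $\lambda\le1/(40L(1+\pi T)^2)$, or (ii) $\pi=1$ and $\lambda\le1/(3LT^{2/3})$.*

*Then, almost surely, every limit point of $\{w_m\}$ is a stationary point of the likelihood. If $\{w_m\}$ is bounded, then $\log p(y;w_m)$ converges to its value at a stationary point.*

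*Moreover, for any $G,\sigma>0$, let $D$ be the set of $\phi$ for which $G(\phi)\le G$ and all transition probabilities are at least $\sigma$. Then*
$$\sum_{m=0}^\infty\mathbb E\Big[\|\nabla\mathcal L(w_m)\|^2\,\mathbf 1\{w_m\in D\}\Big]\le\Big(\frac{20}{\pi\lambda}+C_\sigma G^2T\Big)\Delta,\tag{4}$$
*where $C_\sigma$ is bounded by a universal polynomial in $1/\sigma$.*

For example, $\pi=1/T$ permits $\lambda=1/(160L)$. The average of the first $KT$ terms in (4) is then at most $(3200L+C_\sigma G^2)\Delta/K$. The quantities $G$ and $\sigma$ affect the rate but not the step size. By Theorem 2(a), no step size depending on $L$ alone works for the original partial E step when $M$ is large.

Case (i) covers softmax transitions, with or without covariates, together with Gaussian emissions of known covariance or logistic emissions. It needs neither strong convexity nor compact level sets. Case (ii) needs no convexity.

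The proof also sharpens the case without a partial E step. Replace step 1 by a full E step and a full table refresh whenever $w$ changes. This is `EM-VRSO` with $A=\text{SVRG}$, $P=\texttt{False}$, a geometric $M$ and no acceptance test. If the $c_t^{(i,j)}$ are convex and $L$-smooth, then for all $0<\pi<1$ and $\lambda\le1/(4L)$,
$$\sum_{m=0}^\infty\mathbb E\|\nabla\mathcal L(w_m)\|^2\le\frac{8\Delta}{\pi\lambda}.\tag{5}$$
The range $\lambda\le 1/(4L)$ contains every step size allowed by the original conditions.

## 4 Practical Considerations

The constants in Theorem 1 are rarely known, and larger steps often work well. Sidrow et al. halve the step size after a failed attempt. Combining halving with a test of Armijo (1966) type gives a guarantee for any initial step size. The test needs no extra pass, because $\nabla\mathcal L(\phi_k)$ is the initial table average.

**Corollary 1.** *Fix any $\lambda,\epsilon>0$ and any $A$, $P$ and $M$. In each iteration, let attempt $\ell$ use the step size $\lambda_\ell=2^{1-\ell}\lambda$, and accept it if it lowers $\mathcal L$ by at least $\min\{\lambda_\ell M/4,\epsilon\}\,\|\nabla\mathcal L(\phi_k)\|^2$. Then, for every realization of the indices, each iteration terminates and every limit point is stationary. If conditions (1) and (2) of Theorem 1 also hold, then*
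$$\sum_k\mathbb E\|\nabla\mathcal L(\phi_k)\|^2\le2\Delta\max\{4/(\lambda M),\,192\Lambda,\,1/\epsilon\}.$$

The first assertion uses only the standing assumptions of Section 2.1. It therefore covers Gaussian emissions with unknown log-variances and hierarchical HMMs with structural zeros.

## 5 Discussion

The partial E step of `EM-VRSO` converges with either SVRG or SAGA. In the worst case, however, it requires $\lambda M$ to be bounded, whereas solving the M step accurately requires $\lambda M$ to be large. Keeping the weights consistent resolves this conflict and gives an incremental EM algorithm, in the sense of Neal and Hinton, for a single dependent sequence. Lu et al. (2018) also interleave local inference with parameter updates, but for a convex learning objective.

Several tools in our analysis come from earlier work. The random refresh follows Hofmann et al. (2015) and Kovalev et al. (2020), and geometric loop lengths were used by Lei and Jordan (2017). The potential for case (ii) of Theorem 3 adapts that of Reddi et al. (2016). In case (i), the usual distance to the minimizer is unsuitable, because the minimizer moves with the weights and may not exist. We compare the iterate with an earlier iterate instead, in the spirit of Shamir and Zhang (2013).

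Our results have limits. For fixed constants, they give $O(T/\varepsilon^2)$ updates to reach gradient norm $\varepsilon$, so they do not show a worst-case speed-up over batch methods. Our smoothness and convexity assumptions concern the individual $c_t^{(i,j)}$ rather than their weighted sums. The examples in Theorem 2 use constructed data, so they do not contradict the good empirical performance reported by Sidrow et al. Finally, we have not tested Algorithm 1 numerically.

## References

- Absil, P.-A., Mahony, R., and Andrews, B. (2005). Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* 16.
- Aicher, C., Ma, Y.-A., Foti, N., and Fox, E. (2018). Stochastic gradient MCMC for state space models. arXiv:1810.09098.
- Armijo, L. (1966). Minimization of functions having Lipschitz continuous first partial derivatives. *Pacific J. Math.* 16.
- Baum, L., Petrie, T., Soules, G., and Weiss, N. (1970). A maximization technique occurring in the statistical analysis of probabilistic functions of Markov chains. *Ann. Math. Statist.* 41.
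- Cappé, O., Moulines, E., and Rydén, T. (2005). *Inference in Hidden Markov Models.* Springer.
- Chen, J., Zhu, J., Teh, Y. W., and Zhang, T. (2018). Stochastic expectation maximization with variance reduction. *NeurIPS.*
- Defazio, A., Bach, F., and Lacoste-Julien, S. (2014). SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. *NeurIPS.*
- Dempster, A., Laird, N., and Rubin, D. (1977). Maximum likelihood from incomplete data via the EM algorithm. *J. R. Stat. Soc. B* 39.
- Fort, G., Moulines, E., and Wai, H.-T. (2020). A stochastic path-integrated differential estimator expectation maximization algorithm. *NeurIPS.*
- Foti, N., Xu, J., Laird, D., and Fox, E. (2014). Stochastic variational inference for hidden Markov models. *NeurIPS.*
- Gotoh, Y., Hochberg, M., and Silverman, H. (1998). Efficient training algorithms for HMMs using incremental estimation. *IEEE Trans. Speech Audio Process.* 6.
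- Hofmann, T., Lucchi, A., Lacoste-Julien, S., and McWilliams, B. (2015). Variance reduced stochastic gradient descent with neighbors. *NeurIPS.*
- Johnson, R., and Zhang, T. (2013). Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS.*
- Karimi, B., Wai, H.-T., Moulines, E., and Lavielle, M. (2019). On the global convergence of (fast) incremental expectation maximization methods. *NeurIPS.*
- Kovalev, D., Horváth, S., and Richtárik, P. (2020). Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop. *ALT.*
- Lei, L., and Jordan, M. (2017). Less than a single pass: Stochastically controlled stochastic gradient. *AISTATS.*
- Lu, Y., Liu, Z., and Huang, B. (2018). Block belief propagation for parameter learning in Markov random fields. arXiv:1811.04064.
- Ma, Y.-A., Foti, N., and Fox, E. (2017). Stochastic gradient MCMC methods for hidden Markov models. *ICML.*
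- Neal, R., and Hinton, G. (1998). A view of the EM algorithm that justifies incremental, sparse, and other variants. In *Learning in Graphical Models.*
- Nesterov, Y. (2004). *Introductory Lectures on Convex Optimization.* Kluwer.
- Pelizzola, A. (2013). Variational approximations for stationary states of Ising-like models. *Eur. Phys. J. B* 86.
- Reddi, S., Sra, S., Póczos, B., and Smola, A. (2016). Fast incremental method for nonconvex optimization. arXiv:1603.06159.
- Shamir, O., and Zhang, T. (2013). Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. *ICML.*
- Sidrow, E., Heckman, N., Bouchard-Côté, A., Fortune, S., Trites, A., and Auger-Méthé, M. (2023). Variance-reduced stochastic optimization for efficient inference of hidden Markov models. arXiv:2310.04620. Journal version: *J. Comput. Graph. Statist.*, doi:10.1080/10618600.2024.2350476.
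- Welling, M., and Teh, Y. W. (2001). Belief optimization for binary networks: A stable alternative to loopy belief propagation. *UAI.*

## Appendix A: Proofs of Theorem 1 and Corollary 1

We first describe the weights used at step $m$ of an attempt with $P=\texttt{True}$. Write $t=t_m$ and set $\tau_m(t)=\tau_m(t+1)=m$.

- For $s<t$, let $\tau_m(s)$ be the last step before $\tau_m(s+1)$ at which the index $s$ was drawn.
- For $s>t+1$, let $\tau_m(s)$ be the last step before $\tau_m(s-1)$ at which the index $s-1$ was drawn.

If there is no such step, set $\tau_m(s)=0$. Let $W_m=\#\{s\le T:\tau_m(s)>0\}$.

**Lemma 1.** *The weight $\hat\xi_t$ used at step $m$ is the pair marginal of the law proportional to $\prod_s\psi_s(x_{s-1},x_s;\phi^{(\tau_m(s))})$. Under either sampling scheme, $\mathbb EW_m\le4(2+M/T)$.*

*Proof.* The stored message $\hat\alpha_{t-1}$ was written at step $\tau_m(t-1)$, using the parameter of that step and the message $\hat\alpha_{t-2}$ stored at that time. Unroll this recursion until an initial message is reached. All factors in an initial message are evaluated at $\phi^{(0)}$. Doing the same for $\hat\beta$ proves the first claim.

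For the second claim, condition on $t_m$ and reveal $t_{m-1},t_{m-2},\dots$ in that order. At any moment, the left chain and the right chain are each waiting for at most one specified index.

With replacement, each draw extends a given chain with probability at most $1/T$. Thus $\mathbb EW_m\le2+2M/T$.

Without replacement, a chain gains at least $k$ sites within one permutation only if $k$ specified indices appear in a specified order. Given $t_m$ and the later permutations, this has probability at most $1/k!$. Each chain therefore gains at most $e-1<2$ sites per permutation in expectation, and $\mathbb EW_m\le2+4(1+M/T)$. ∎

**Lemma 2.** *Let $g=\nabla\mathcal L(\phi^{(0)})$ and $h=\lambda M\le1/(24L)$. Suppose that the bounds in condition (2) hold on the ball with center $\phi^{(0)}$ and radius $\|g\|/L$. There is a random variable $Z$, determined by $L$, $G$ and the indices, with $\mathbb EZ\le4M\Lambda$, such that $\lambda Z\le1/3$ implies*
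$$\mathcal L(\phi^{(M)})\le\mathcal L(\phi^{(0)})-h\|g\|^2/4 .$$

*Proof.* Put $R_m=\max_{j\le m}\|\phi^{(j)}-\phi^{(0)}\|$ and
$$a_m=\nabla F_{t_m}(\phi^{(m)}\mid\hat\xi_{t_m})-\nabla F_{t_m}(\phi^{(0)}\mid\xi_{t_m}(\phi^{(0)})).$$
We claim that, as long as $\phi^{(0)},\dots,\phi^{(m)}$ lie in the ball,
$$\|a_m\|\le(L+G^2W_m/4)R_m.\tag{6}$$
Changing the argument from $\phi^{(m)}$ to $\phi^{(0)}$ costs at most $LR_m$. This proves (6) when $P=\texttt{False}$.

When $P=\texttt{True}$, the law in Lemma 1 is proportional to $p_{\phi^{(0)}}e^{-J}$, where
$$J(x)=\sum_s\big[c_s^{(x_{s-1},x_s)}(\phi^{(\tau_m(s))})-c_s^{(x_{s-1},x_s)}(\phi^{(0)})\big].$$
Over admissible paths, $J$ ranges in an interval of length at most $GW_mR_m$. For a unit vector $e$, the function $f(x)=\langle e,\nabla c_t^{(x_{t-1},x_t)}(\phi^{(0)})\rangle$ ranges in an interval of length at most $G$. Under the law proportional to $p_{\phi^{(0)}}e^{-\theta J}$,
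$$\Big|\frac{d}{d\theta}\mathbb E_\theta f\Big|=|\mathrm{Cov}_\theta(f,J)|\le G^2W_mR_m/4 .$$
Integrating over $\theta\in[0,1]$ proves (6).

For SVRG, the update direction is $v_m=g+a_m$. For SAGA, it is $v_m=g+a_m-e_{t_m}+\bar e$. Here $e_t$ is the value $a_j$ from the latest earlier visit to $t$, or $0$ if there was none, and $\bar e$ is the average of the $e_t$.

Each $a_j$ appears as $e_{t_m}$ at most once. It contributes $a_j/T$ to $\bar e$ during $n_j$ steps, where $n_j$ is at most the waiting time until the next visit to $t_j$. Define
$$Z=\sum_{j<M}(2+n_j/T)(L+G^2W_j/4).$$
Both sampling schemes give $\mathbb E[n_j\mid t_0,\dots,t_j]\le2T$, and $W_j$ is a function of $t_0,\dots,t_j$. Hence $\mathbb EZ\le4M\Lambda$ by Lemma 1.

By (6), while the iterates up to step $m$ lie in the ball,
$$\|\phi^{(m+1)}-\phi^{(0)}+(m+1)\lambda g\|\le\lambda ZR_m .$$
If $\lambda Z\le1/3$, induction gives $R_m\le\frac32h\|g\|$ for all $m\le M$. So the iterates never leave the ball, and $\|\phi^{(M)}-\phi^{(0)}+hg\|\le h\|g\|/2$. By (2) and the smoothness of $F$,
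$$\mathcal L(\phi^{(M)})-\mathcal L(\phi^{(0)})\le-\tfrac h2\|g\|^2+\tfrac{9}{8}Lh^2\|g\|^2\le-\tfrac h4\|g\|^2.\qquad∎$$

**Proof of Theorem 1.** By Markov's inequality, $\mathbb P(\lambda Z>1/3)\le12\lambda M\Lambda\le1/2$. Given the past, each attempt is thus accepted with probability at least $1/2$, so $\mathbb E\,\ell^*(k)\le2$.

Let $g_k=\nabla\mathcal L(\phi_k)$, and let $E_k$ be the event that $\lambda Z\le1/3$ in the first attempt of iteration $k$. An accepted attempt never raises $\mathcal L$, so
$$\mathcal L(\phi_k)-\mathcal L(\phi_{k+1})\ge\tfrac h4\|g_k\|^2\mathbf 1_{E_k}.\tag{7}$$
Taking expectations and summing gives the stated bound. In particular, $g_k\to0$ almost surely, so all limit points are stationary.

For the last claim, we adapt the argument of Absil et al. (2005). There are finitely many index sequences, and for each of them the inner iterates depend continuously on $\phi^{(0)}$. By compactness of the level set, all inner iterates lie in one fixed ball. Let $L'$ and $G'$ be valid constants on that ball. Then (6) gives $\|v_m\|\le\|g\|+3(L'+G'^2T/4)R_m$. Induction on $m$ yields $\|\phi_{k+1}-\phi_k\|\le B\|g_k\|$ for a deterministic $B$. It therefore suffices to prove that $\sum_k\|g_k\|<\infty$.

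The Łojasiewicz inequality states that, near any point $\phi^*$, an analytic $\mathcal L$ satisfies $\|\nabla\mathcal L\|\ge c|\mathcal L-\mathcal L(\phi^*)|^\theta$ for some $c>0$ and $\theta\in[\frac12,1)$. Fix a realization and put $D_k=\mathcal L(\phi_k)-\lim_j\mathcal L(\phi_j)$. Cover the compact set of limit points by finitely many such neighborhoods. This gives $c$ and $\theta$ with $\|g_k\|\ge cD_k^\theta$ for all large $k$. By (7) and concavity,
$$D_k^{1-\theta}-D_{k+1}^{1-\theta}\ge\tfrac14(1-\theta)ch\,\|g_k\|\mathbf 1_{E_k}.$$
Hence $\sum_k\|g_k\|\mathbf 1_{E_k}<\infty$.

By the conditional Borel-Cantelli lemma, a series of uniformly bounded, nonnegative, adapted terms converges almost surely exactly when the series of their conditional means does. Since $\mathbb P(E_k\mid\text{past})\ge1/2$, we obtain $\sum_k\|g_k\|<\infty$ almost surely. ∎

**Proof of Corollary 1.** Fix any $\phi^*$. Choose $L$ and $G$ that are valid on the ball of radius $2$ about $\phi^*$, with $L\ge\|\nabla\mathcal L\|$ on that ball. The variable $Z$ takes finitely many values. By Lemma 2, there is a $\bar\lambda>0$ such that every attempt with $\|\phi_k-\phi^*\|\le1$ and step size at most $\bar\lambda$ is accepted.

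Such an iteration therefore terminates with a step size of at least $\min\{\lambda,\bar\lambda/2\}$, and it lowers $\mathcal L$ by at least a fixed multiple of $\|g_k\|^2$. If $\phi^*$ is a limit point, then $\mathcal L(\phi_k)\downarrow\mathcal L(\phi^*)$. The decreases tend to zero, so $\nabla\mathcal L(\phi^*)=0$.

Now assume conditions (1) and (2). The first $\ell$ with $\lambda_\ell M\le1/(24\Lambda)$ satisfies $\lambda_\ell M\ge\min\{\lambda M,1/(48\Lambda)\}$. With conditional probability at least $1/2$, the iteration ends at or before that attempt. In that case it lowers $\mathcal L$ by at least $\min\{\lambda M/4,1/(192\Lambda),\epsilon\}\|g_k\|^2$. Taking expectations and summing completes the proof. ∎

## Appendix B: Proof of Theorem 2

**Preliminaries.** In this model,
$$\nabla F_t(\phi\mid\xi_t(\phi'))=\phi-y_t\,\mathbb E_{\phi'}[X_t\mid y],$$
so $C=L=1$. The conditional mean is a ratio of finite exponential sums in $\phi'$ with finite limits at $\pm\infty$, so it is uniformly continuous. The likelihood is smooth and vanishes at infinity. This verifies the original conditions.

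Both data sets satisfy $\sum_ty_t=0$. At $\omega=0$ we therefore have $\mathcal L(\phi)=\phi^2/2+\text{const}$. For any $\omega$, the function $\mathcal L$ is even and $|\mathcal L'(\phi)-\phi|\le\max_t|y_t|$. As $\omega\to0$, we have $\mathcal L''\to1$ uniformly on compact sets. So for small $\omega$, we have $\mathcal L'(\phi)>0$ for all $\phi>0$. An attempt then lowers the likelihood exactly when it increases $|\phi|$.

For an index sequence $I$, let $\mathcal A_I(\phi)$ be the output of an attempt started at $\phi$. This map is analytic, and it is odd by symmetry. Its derivative at $0$ is continuous in $\omega$. If $|\mathcal A_I'(0)|>1$, then the attempt is rejected on a punctured neighborhood of $0$. Since there are finitely many $I$, it suffices to study $\mathcal A_I'(0)$ at $\omega=0$.

At $\omega=0$, every initial table entry equals $\phi^{(0)}$. By Lemma 1, the gradient evaluated at step $m$ is
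$$\phi^{(m)}-y_{t_m}\tanh\Big(\sum_sy_s\phi^{(\tau_m(s))}\Big).$$
Let $u_m=1-\partial\phi^{(m)}/\partial\phi^{(0)}$, evaluated at $\phi^{(0)}=0$. Then $u_0=0$, $\mathcal A_I'(0)=1-u_M$, and
$$u_{m+1}=u_m+\lambda(1+d_m-e_{t_m}+\bar e),\qquad d_m=-u_m+y_{t_m}\sum_sy_su_{\tau_m(s)}.\tag{8}$$
For SVRG, all $e_t$ are zero. For SAGA, $e_t$ is the value $d_j$ from the latest earlier visit to $t$, or $0$ if there was none. We set $y_{T+1}=0$.

**Part (a).** We have $u_1=\lambda$, and we prove by induction that $|u_{m+1}|\ge50|u_m|$. Suppose that $|u_j|\ge50|u_{j-1}|$ for $1\le j\le m$.

With $t=t_m$, the terms $s=t,t+1$ in $d_m$ contribute $y_t(y_t+y_{t+1})u_m$. For our data, $|y_t(y_t+y_{t+1})|\in[b^2,4b^2]$. Each earlier positive time occurs at most once on each side of $t$. The remaining terms of the sum therefore total at most $8b^2\sum_{j<m}|u_j|\le8b^2|u_m|/49$. Since $b^2\ge200$,
$$0.8\,b^2|u_m|\le|d_m|\le5b^2|u_m| .$$
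The same upper bound holds at earlier steps, so $|e_{t_m}|+|\bar e|\le0.2\,b^2|u_m|$. Using $\lambda\le|u_m|$ in (8) gives
$$|u_{m+1}|\ge(0.6\lambda b^2-2)|u_m|\ge50|u_m| .$$
Thus $|u_M|\ge50^{M-1}/M\ge25$, and $|\mathcal A_I'(0)|\ge24$ for every $I$. This provides $\epsilon$.

Each $\mathcal A_I$ is analytic and nonconstant, so the preimage of a countable set is countable. Hence only countably many $\phi_0$ can reach $0$ in finitely many iterations. Both versions reject every attempt that lowers the likelihood. From any other $\phi_0$, a run that completes all its iterations must therefore satisfy $|\phi_k|\ge\epsilon$ for all $k$.

**Part (b).** We show that $u_M$ converges in probability to a number larger than $2$.

Introduce linearized messages $\mu_t$ and $\nu_t$, initially zero, with $\mu_0=\nu_{T+1}=0$. At step $m$, with $t=t_m$, update
$$\mu_t\leftarrow\mu_{t-1}+y_tu_m,\qquad \nu_t\leftarrow\nu_{t+1}+y_{t+1}u_m .$$
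After this update, $d_m+u_m=y_t(\mu_t+\nu_t)$. Let $z_m=T^{-1}\sum_ty_t(\mu_t+\nu_t)$, evaluated before step $m$. Averaging over $t_m$ and shifting indices gives
$$\mathbb E[d_m+u_m\mid\text{past}]=z_m+2u_m+r_m,\qquad Tr_m=\mu_T-2\mu_{T/2}-\nu_1+2\nu_{T/2+1}-3u_m .$$
The term $\bar e-e_{t_m}$ has conditional mean zero. The conditional mean increments of $u_m$ and $z_m$ are therefore
$$\frac hM(1+u_m+z_m+r_m)\qquad\text{and}\qquad\frac\rho M(2u_m+r_m).$$

Let $(u,z)$ solve $u'=h(1+u+z)$ and $z'=2\rho u$ on $[0,1]$, starting from $(0,0)$. Stop the discrete process when $|u_m|$ first exceeds $B=1+\max_{[0,1]}|u|$.

By the backward exploration in Lemma 1, the number of nonzero terms in a stored $\mu_t$ or $\nu_t$ is stochastically dominated by a $\mathrm{Binomial}(M,1/T)$ variable. Before stopping, each term is at most $B$ in absolute value. The second moments of $\mu_t$, $\nu_t$ and $d_m$ before stopping are thus bounded uniformly in $t$, $m$ and $T$. Also $\sum_me_{t_m}^2\le\sum_md_m^2$, because each table entry is removed at most once.

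It follows that the martingale parts of the stopped processes have variance $O(1/M)$, and that $M^{-1}\sum_m|r_m|$, summed up to the stopping time, has mean $O(1/T)$. The drift is affine. Doob's maximal inequality and the discrete Gronwall inequality now show that
$$\max_m\big\|(u_m,z_m)-(u,z)(m/M)\big\|\to0$$
in probability, where the maximum runs up to and including the stopping time. In particular, stopping occurs with probability tending to zero, and $u_M\to u(1)$ in probability.

Put $\chi=\sqrt{2h\rho}\ge\log(8\rho)>2$. The solution satisfies $u''\ge\chi^2u$, $u(0)=0$ and $u'(0)=h$. Therefore
$$u(1)\ge\frac h\chi\sinh\chi=\frac{\chi\sinh\chi}{2\rho}>3 .$$
So $\mathcal A_I'(0)<-1$ with probability tending to one. For each $T$, choose $\omega_T$ and $\epsilon_T$ that work for all of the finitely many such $I$. ∎

## Appendix C: Proof of Theorem 3

The proof has three parts. The partial E step lowers the free energy. If all such decreases are small, then the weights are nearly exact. Finally, the parameter update lowers a potential built on the free energy.

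For given $w$ and $\xi$, put $\kappa_s=\mathrm{KL}(Q_s\|Q_s')$ and $\bar\kappa=T^{-1}\sum_s\kappa_s$. Pinsker's inequality gives $\varepsilon_s:=\|Q_s-Q_s'\|_1\le\sqrt{2\kappa_s}$. Under condition (1), all weights remain positive.

**Lemma 3.** *The weights $\xi'$ produced by (3) are consistent, and $\mathcal F(w,\xi')\le\mathcal F(w,\xi)-\kappa_s/T$.*

*Proof.* Let $q'$ be the law obtained from $q_\xi$ by redrawing $X_s$ from its conditional law under $p_w$. The pair marginals of $q'$ are $\xi'$. Under both $q_\xi$ and $p_w$, the conditional law of $X_s$ depends only on its two neighbors. The chain rule therefore gives
$$\mathrm{KL}(q_\xi\|p_w)-\mathrm{KL}(q'\|p_w)=\kappa_s .$$
Conditioning reduces entropy, so the entropy of $q'$ is at most $H(\xi')$. Hence $\mathcal F(w,\xi')\le\mathcal L(w)+\mathrm{KL}(q'\|p_w)/T$, and (1) finishes the proof. ∎

**Lemma 4.** *If all transition probabilities at $w$ are at least $\sigma$, then*
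$$\sum_t\|\xi_t-\xi_t(w)\|_1\le C'_\sigma\sum_t\varepsilon_t,$$
*where $C'_\sigma$ is a universal polynomial in $1/\sigma$.*

*Proof.* Write $\psi_t(i,j;w)=\Gamma_t(i,j)f_t(j)$, with $\Gamma_1\equiv\Gamma_{T+1}\equiv1$ and with $\delta$ absorbed into $f_1$. Every entry of every $\Gamma_t$ then lies in $[\sigma,1]$. Let $[v]$ denote $v$ normalized to total mass one. For probability vectors $\mu,\nu$ and a positive function $h$,
$$\|[h\mu]-[h\nu]\|_1\le2\,\frac{\max h}{\min h}\,\|\mu-\nu\|_1.\tag{9}$$

Define $\Phi_t(a)=[(a\Gamma_t)f_t]$ and $\Psi_t(b)=[f_t(\Gamma_{t+1}b)]$. We recall the usual forgetting argument (see Cappé et al., 2005). A composition of $k$ consecutive maps $\Phi_t$ first reweights its argument by a function with $\max h/\min h\le1/\sigma$. It then applies $k$ Markov kernels that do not depend on the argument, each of the form
$$\frac{\Gamma(i,j)v(j)}{\sum_{j'}\Gamma(i,j')v(j')}\ge\sigma[v](j).$$
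The composition is thus $(2/\sigma)(1-\sigma)^k$-Lipschitz in $\ell^1$. Only the entry bounds were used, so the same holds for the maps $\Psi_t$.

Fix $t$, and write $\approx$ for equality up to an $\ell^1$ error of $\varepsilon_t$ times a universal polynomial in $1/\sigma$. Divide $Q_t$ and $Q_t'$ by $\Gamma_t(i,j)\Gamma_{t+1}(j,k)$ and normalize, obtaining $\tilde Q$ and $\tilde Q'$. By (9), $\tilde Q\approx\tilde Q'$.

Under $\tilde Q$, the coordinates $i$ and $k$ are independent given $j$. Under $\tilde Q'$, the coordinate $j$ has law $[f_t]$ and is independent of $(i,k)$. Let $a$ and $b$ be the laws of $i$ and $k$ under $\tilde Q'$. Comparing marginals of $\tilde Q$ and $\tilde Q'$ gives
$$\tilde Q=\tilde Q(i\mid j)\tilde Q(j,k)\approx\tilde Q(i\mid j)\,[f_t](j)\,b(k)\approx\tilde Q(i,j)\,b(k)\approx a\otimes[f_t]\otimes b .$$
Now reweight by $\Gamma_{t+1}$ and sum out $k$, or reweight by $\Gamma_t$ and sum out $i$. By (9),
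$$[\xi_t/\Gamma_t]\approx a\otimes\Psi_t(b),\qquad[\xi_{t+1}/\Gamma_{t+1}]\approx\Phi_t(a)\otimes b .$$

Let $a_t$ and $b_t$ be the two marginals of $[\xi_t/\Gamma_t]$. The last display gives $a_t\approx a$ and $b_{t+1}\approx b$, and therefore
$$a_{t+1}\approx\Phi_t(a_t),\qquad b_t\approx\Psi_t(b_{t+1}),\qquad\xi_t\approx[\Gamma_t\cdot(a_t\otimes b_t)],$$
where the last product is entrywise.

The exact quantities $a_t^*=[\alpha_{t-1}]$, $b_t^*=[f_t\beta_t]$ and $\xi_t(w)$ satisfy these relations with equality. The boundary values $a_1$ and $b_{T+1}$ are exact, because the dummy states take a single value. Telescoping with the Lipschitz bound yields, for a polynomial $C$ in $1/\sigma$,
$$\|a_t-a_t^*\|_1\le C\sum_{s<t}(1-\sigma)^{t-1-s}\varepsilon_s,\qquad\|b_t-b_t^*\|_1\le C\sum_{s\ge t}(1-\sigma)^{s-t}\varepsilon_s .$$
Apply (9) once more and sum over $t$. ∎

We now define the potential
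$$V=\mathcal F(w,\xi)+a\|\phi-w\|^2+bS .$$
In case (i), take
$$a=\frac{\pi}{2\lambda(1-\pi)},\qquad b=4\pi\lambda T,\qquad S=\frac1T\sum_t\|\hat g_t-\nabla F_t(w\mid\xi_t)\|^2.$$
In case (ii), let $z_t$ be the value of $w$ at which $\hat g_t$ was last computed, and take
$$a=0,\qquad b=\frac1{6\lambda T},\qquad S=\frac1T\sum_t\|w-z_t\|^2 .$$
A prime denotes a value after step 1 of Algorithm 1, and a plus denotes a value after step 3.

**Lemma 5.** *Conditionally on the current state,*
$$\mathbb EV^+\le V-\frac{\bar\kappa}T-\frac{\pi\lambda}{10}\,\mathbb E\|\nabla F(w\mid\xi')\|^2-\min\{\pi,T^{-2}\}\big(V-\mathcal F(w,\xi)\big).$$

*Proof.* Step 1 sets terms $s$ and $s+1$ of $S$ to zero and leaves the others unchanged, so $\mathbb ES'\le(1-1/T)S$. By Lemma 3, $\mathbb E\mathcal F(w,\xi')\le\mathcal F(w,\xi)-\bar\kappa/T$. It is therefore enough to prove that, conditionally on step 1,
$$\mathbb EV^+\le\mathcal F(w,\xi')+(1-\pi)a\|\phi-w\|^2+(1+1/T)\,bS'-\frac{\pi\lambda}{10}\|\nabla F(w\mid\xi')\|^2.\tag{10}$$

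We suppress $\xi'$ from the notation. Put $\mu=\lambda L\le1/3$ and $X=\|\nabla F(\phi)\|^2$, and write $\phi^+=\phi-\lambda v$. Since $\mathbb Ev=\nabla F(\phi)$, smoothness gives
$$\mathbb EF(\phi^+)\le F(\phi)-\lambda X+\tfrac12\lambda\mu\,\mathbb E\|v\|^2.\tag{11}$$

*Case (i).* Let $U=T^{-1}\sum_t\|\nabla F_t(\phi)-\nabla F_t(w)\|^2$. Bounding the variance by a second moment gives $\mathbb E\|v\|^2\le X+2U+2S'$.

A convex $L$-smooth function $f$ satisfies
$$f(w)\ge f(\phi)+\langle\nabla f(\phi),w-\phi\rangle+\|\nabla f(\phi)-\nabla f(w)\|^2/(2L)$$
(Nesterov, 2004, Theorem 2.1.5). Averaging this over the $F_t$ gives
$$F(\phi)-F(w)-\langle\nabla F(\phi),\phi-w\rangle\le-U/(2L).\tag{12}$$

Average over the refresh and use $(1-\pi)a=\pi/(2\lambda)$. Then expand the square and apply (11), (12) and $(1+\mu)/2\le3/4$:
$$\begin{aligned}
\mathbb E\big[\mathcal F(w^+)+a\|\phi^+-w^+\|^2\big]&=\mathcal F(w)+\pi\big(\mathbb EF(\phi^+)-F(w)\big)+\frac\pi{2\lambda}\mathbb E\|\phi^+-w\|^2\\
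&\le\mathcal F(w)+(1-\pi)a\|\phi-w\|^2+\pi\lambda\Big[-\frac X4-\frac U{2\mu}+\frac32(U+S')\Big].
\end{aligned}\tag{13}$$

Put $K=\pi T$. Without a refresh, $S^+=S'$. With a refresh, Young's inequality gives
$$S^+\le\Big(1+\frac1{2K}\Big)S'+(1+2K)\big(2U+2\mu^2\|v\|^2\big).$$
Hence, with $\Theta=8K(1+2K)$,
$$b\,\mathbb ES^+\le\Big(1+\frac1{2T}\Big)bS'+\pi\lambda\Theta\big[U+\mu^2(X+2U+2S')\big].\tag{14}$$

The step-size condition gives $\Theta\le16(1+K)^2-16\le0.4/\mu-16$ and $\Theta\mu^2\le0.01$. The terms multiplying $\pi\lambda$ in (13) and (14) thus sum to at most $-(X+U)/5+2S'$. Since $2\pi\lambda=b/(2T)$ and $\|\nabla F(w)\|^2\le2(X+U)$, this proves (10).

*Case (ii).* Here $\phi=w$. A table entry is recomputed whenever its weight changes, so $\hat g_t=\nabla F_t(z_t)$ with the current weights. Thus $\mathbb E\|v\|^2\le X+L^2S'$, and
$$\mathbb ES^+\le S'+2\lambda\sqrt{XS'}+\lambda^2\mathbb E\|v\|^2\le\Big(1+\frac1{2T}+\mu^2\Big)S'+(2T+1)\lambda^2X .$$
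Add $b$ times this inequality to (11). The coefficient of $X$ is at most $-\lambda+\lambda/6+\lambda/2=-\lambda/3$. The coefficient of $bS'$ is
$$1+\frac1{2T}+\mu^2+3\mu^3T\le1+\frac1T .$$
This proves (10). ∎

**Proof of Theorem 3.** We have $V_0=\mathcal L(\phi_0)$, and (1) gives $V_m\ge\inf\mathcal L$. Summing Lemma 5 yields
$$\sum_m\mathbb E\bar\kappa_m\le T\Delta,\qquad\sum_m\mathbb E\|\nabla F(w_m\mid\xi_m')\|^2\le\frac{10\Delta}{\pi\lambda},\tag{15}$$
where $\xi_m$ and $\xi'_m$ now denote the full collections of weights at step $m$.

The partial E step moves the weights by at most $2\varepsilon_s$ in total $\ell^1$ distance. For $w\in D$, relation (2), Lemma 4 and the Cauchy-Schwarz inequality therefore give
$$\|\nabla\mathcal L(w)-\nabla F(w\mid\xi')\|\le\frac G{2T}\sum_t\|\xi_t(w)-\xi_t'\|_1\le\frac G2(C_\sigma'+2)\sqrt{2\bar\kappa}.$$
Together with (15), this proves (4) with $C_\sigma=(C'_\sigma+2)^2$.

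The interiors of countably many sets $D$ cover $\mathbb R^n$. Almost surely, the series inside the expectation in (4) converges for all of them. Hence every limit point is stationary.

The supermartingale $V_m$ is bounded below, so it converges almost surely. Lemma 5 also shows that $V_m-\mathcal F(w_m,\xi_m)\to0$ and $\bar\kappa_m\to0$ almost surely. If $\{w_m\}$ is bounded, then Lemma 4 gives $\xi_m-\xi(w_m)\to0$. The free energy is uniformly continuous on compact sets, so $\mathcal F(w_m,\xi_m)-\mathcal L(w_m)\to0$. Thus $\mathcal L(w_m)$ converges, and its limit is its value at any limit point. ∎

**Proof of (5).** With a full E step, $\xi'=\xi(w)$ and $S'=0$, and step 1 does not raise $\mathcal F$. Take $b=0$ in the potential. Inequality (13) requires only $\mu\le1/2$. For $\mu\le1/4$, its last bracket is at most
$$-(X+U)/4\le-\|\nabla\mathcal L(w)\|^2/8 .$$
Summing over $m$ gives (5). ∎
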